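# Beyond the Reach of Stable Fits: The Optimal Value and the Algorithmic Threshold of Least Trimmed Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for Least Trimmed Squares (LTS) are ranked by the objective values they reach, and recent leverage-corrected methods reach much lower values than Fast-LTS in high dimensions. This raises two questions: how low is the true optimum, and how much of the remaining distance can be covered? We answer both for Gaussian data with $n$ observations, $p\approx(1-\delta)n$ covariates and small fixed $\delta$. At the usual maximal-breakdown coverage, the optimum is a fraction $\delta^{2+o(1)}$ of the least squares residual sum. Deleting observations by their leverage-corrected residuals, from a single start, reaches the fraction $\delta^{2\log 2+o(1)}$. We prove that $2\log2\approx1.386$ is the exact threshold for estimators that are stable under small perturbations of the responses. A stable polynomial-time estimator attains it, and no stable estimator exceeds it, whatever its running time. The barrier covers polynomials of degree $o(n)$ and Lipschitz iterations with subexponentially many restarts. Both exponents are determined for every trimming level.

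**Keywords:** Least Trimmed Squares; Robust Regression; Leverage; Algorithmic Threshold; Overlap Gap Property

**Mathematics Subject Classification (2020):** 62F35; 62J05; 68Q87; 90C26

## 1. Introduction

"Far better an approximate answer to the right question, which is often vague, than an exact answer to the wrong question" [Tukey (1962)]. Robust regression follows this advice out of necessity, since its best-known estimators are defined by optimisation problems that are only solved approximately. For large problems, the quality of these approximations is rarely known. This paper determines it for Least Trimmed Squares (LTS) in a high-dimensional Gaussian model.

We first fix the model. We then review algorithms for LTS and related work on random optimisation problems, and finally state the contributions.

### 1.1. Least Trimmed Squares in High Dimensions

Consider the linear model
$$y=X\beta^*+e,$$
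where $X\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,\Sigma)$ rows with $\Sigma\succ0$, and $e\sim\mathcal N(0,I_n)$ is independent of $X$. The model contains no outliers, so the difficulties found below stem from the objective itself.

The LTS objective $q(\beta)$ is the sum of the $h$ smallest squared entries of $y-X\beta$ [cf. Rousseeuw (1984)]. We write
$$q^*:=\min_\beta q(\beta),\qquad N:=n-p,\qquad k:=n-h,$$
and let $n\to\infty$ with
$$N/n\to\delta\in(0,1),\qquad k/N\to\kappa\in(0,1).$$
The untrimmed residual sum of squares is $(1+o_P(1))N$. The maximal-breakdown choice $h=\lceil(n+p+1)/2\rceil$ corresponds to $\kappa=1/2$.

### 1.2. Exact and Heuristic Approaches

Minimising $q$ is NP-hard [cf. Bernholt (2006)], and exact methods rely on enumeration or branch-and-bound [cf. Mount et al. (2014); Meng et al. (2026)]. The standard heuristic is Fast-LTS [cf. Rousseeuw and Van Driessen (2006)].

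Our starting point is the work of Thormann et al. (2026). Their algorithm, sBDCA, divides each squared residual by a power of $1-h_{ii}$, where $h_{ii}$ is the current hat value. In experiments with $p$ up to $n/2$, it obtains far lower objective values from one start than Fast-LTS does from 500. Their large instances can only be compared with the best solution found. It therefore remains open how far such methods are from $q^*$, and worst-case hardness does not decide this for typical data.

### 1.3. Stability and Random Optimisation Problems

High-breakdown fits can react strongly to small changes in the data [cf. Hettmansperger and Sheather (1992)]. In random optimisation, instability of near-optimal solutions is a principal source of evidence for computational hardness, through the overlap gap property [cf. Gamarnik and Sudan (2017)]. We use two ideas from that literature. Wein (2022) selects a sequence of solutions, each differing by a prescribed amount from all earlier ones. Huang and Sellke (2025) use positive correlation along a reversible chain to exclude polynomials of degree $o(n)$.

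The closest optimisation problem is the sparse approximation of a random target by a random dictionary. Nakanishi-Ohno et al. (2016) study its optimum with the non-rigorous replica method, and greedy algorithms numerically. Gamarnik and Zadik (2022) treat binary coefficients rigorously. Montanari and Zhou (2024) describe what message passing achieves in related Gaussian projection problems, and Huang, Sellke and Sun have announced thresholds for Lipschitz algorithms in perceptron models. Lower bounds such as those of Adil et al. (2026) concern estimation under adversarial outliers, which is a different question. To our knowledge, neither exponent below has been proved for LTS.

### 1.4. Paper Contributions & Outline

With natural logarithms, define
$$a_{\rm opt}:=\frac{\kappa}{1-\kappa}\quad>\quad a_{\rm alg}:=\log\frac1{1-\kappa}.$$
Our results are summarised below, where $o(1)$ tends to zero with $\delta$.

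| Value of $q/N$ | General $\kappa$ | $\kappa=1/2$ | Theorem |
|---|---|---|---|
| Global optimum | $\delta^{2a_{\rm opt}+o(1)}$ | $\delta^{2+o(1)}$ | 3.1 |
| Leverage-corrected deletion | at most $\delta^{2a_{\rm alg}+o(1)}$ | at most $\delta^{2\log2+o(1)}$ | 4.1 |
| Best stable estimator | $\delta^{2a_{\rm alg}+o(1)}$ | $\delta^{2\log2+o(1)}$ | 4.2, 5.1 |

The main result is the barrier in Theorem 5.1. Its key observation is that a fit beyond the threshold has too few residuals in some range of magnitudes. At that scale, the fit has too few available moves to follow a slowly changing response vector.

Section 2 reformulates LTS, and Section 3 determines the optimum. Section 4 presents the algorithms, and Section 5 proves the barrier. Section 6 gives applications, and Section 7 concludes.

## 2. Least Trimmed Squares as Sparse Approximation

Throughout, $\Lambda:=\log(1/\delta)$. The phrase "for small $\delta$" means for all $\delta$ below a bound depending on $\kappa$ and on previously fixed constants. Constants in $O(\cdot)$ depend on neither $\delta$ nor $n$, whereas $c>0$ may depend on $\delta$. The sample size is large once $\delta$ is fixed, and "w.h.p." means with probability tending to one as $n\to\infty$.

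For $F\subset\{1,\dots,n\}$, let $\Pi_F$ project onto the orthogonal complement of the columns of $X$ and the coordinate vectors indexed by $F$. Put $\Pi:=\Pi_\emptyset$. Then $\Pi_Fy$ holds the least squares residuals after deleting $F$, with zeros on $F$. For that fit, $(\Pi_F)_{ii}=1-h_{ii}$ whenever $i\notin F$.

The number $\sqrt{q(\beta)}$ is the distance from $y-X\beta$ to the $k$-sparse vectors. This gives the familiar mean-shift form [cf. She and Owen (2011)]
$$q^*=\min_{x\ k\text{-sparse}}\|\Pi(e-x)\|^2=\min_{|F|=k}\|\Pi_Fe\|^2.\tag{1}$$

The column space of $X$ is uniformly distributed. We may therefore realise it as the kernel of a standard Gaussian matrix $G\in\mathbb R^{N\times n}$, with $(X,G)$ independent of the errors. In terms of the extreme singular values of $G$,
$$\|Gx\|/s_{\max}\le\|\Pi x\|\le\|Gx\|/s_{\min}.\tag{2}$$
We also use the counting bound
$$\sum_{i\le j}\binom ni\le\delta^{-j}(1+\delta)^n\le\delta^{-j}e^{O(N)}.\tag{3}$$

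An *estimator* is a measurable function $\hat\beta(X,y,\omega)$, where $\omega$ is independent auxiliary randomness.

> **Definition 2.1 (Stability).** Let $y'=X\beta^*+\rho e+\sqrt{1-\rho^2}\,\tilde e$, where $\tilde e$ is an independent copy of $e$. Put
> $$r:=y-X\hat\beta(X,y,\omega),\qquad r':=y'-X\hat\beta(X,y',\omega).$$
> A sequence of estimators is **stable** if $\|r-r'\|^2/n\to0$ in probability for some $\rho=\rho_n\to1$ with $n(1-\rho_n)\to\infty$.

This requirement is weak. The perturbation of each response may be barely larger than $n^{-1/2}$, and the dependence on $X$ is unrestricted.

The following properties of the design are proved in Appendix A.

> **Proposition 2.1.** Fix $\varepsilon\in(0,1/20)$ and put $C_0:=1/(1-\kappa)$. For small $\delta$, the following hold with probability at least $1-e^{-cn}$.
>
> (a) $(1-\varepsilon)\sqrt n\le s_{\min}\le s_{\max}\le(1+\varepsilon)\sqrt n$.
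>
> (b) $\|Gx\|^2\le9\Lambda K\|x\|^2$ for all $K\ge N$ and all $K$-sparse $x$.
>
> (c) $\|Gx\|\ge\delta^{C_0}\sqrt N\|x\|$ for all $k$-sparse $x$.
>
> (d) Every $w$ in the range of $\Pi$ has at least $2N$ entries with $w_i^2\ge2(1-\varepsilon)\Lambda\|w\|^2/n$.
>
> (e) For all disjoint $F,C$ with $|F|\le k$ and $|C|\ge N$,
> $$\frac1{|C|}\sum_{i\in C}(\Pi_F)_{ii}\le(1+\varepsilon)\frac{N-|F|}n.$$

## 3. The Optimal Value of Least Trimmed Squares

A union bound gives a lower bound on $q^*$. To match it, we plant a very good subset and then show that almost all of some such subset occurs in the data. The tool is the following lemma from the work of Alweiss et al. (2021) and Frankston et al. (2021). Appendix B gives the short argument of Park and Pham (2024).

> **Lemma 3.1.** Let $\mu$ be a measure of mass in $[1/2,1]$ on the subsets of size at most $k$ of a finite set. Suppose that $\mu\{S:S\supset J\}\le\nu^{|J|}$ for all $J$. Let $W_1,\dots,W_R$ be independent random sets, each containing every element independently with probability $\pi\ge16\nu$. Except with probability $2R\,2^{-k/2^R}$, some $S$ in the support of $\mu$ has at most $k/2^R$ elements outside $W_1\cup\dots\cup W_R$.

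> **Theorem 3.1 (Optimal Value).** Fix $a>0$. For small $\delta$, w.h.p.
>
> (i) $q^*>\delta^{2a}N$ if $a>a_{\rm opt}$;
>
> (ii) $q^*\le\delta^{2a}N$ if $a<a_{\rm opt}$.

**Proof.** (i) For fixed $F$ of size $k$, the variable $\|\Pi_Fe\|^2$ is $\chi^2_{N-k}$. By (1), (3) and the bound $\mathbb P(\chi_m^2\le tm)\le(3t)^{m/2}$,
$$\mathbb P(q^*\le\delta^{2a}N)\le\delta^{a(N-k)-k}e^{O(N)}\to0.$$

(ii) Put $\eta:=\delta^a$. Since $a$ can be increased slightly, it suffices to prove $q^*=O(\eta^2N)$.

*Step 1: An independent target.* Take independent standard Gaussian $G'\in\mathbb R^{N\times n}$ and $\xi\in\mathbb R^N$, and write
$$G=G'\Big(I-\frac{ee^\top}{\|e\|^2}\Big)+\frac{\xi e^\top}{\|e\|}.$$
This matrix is standard Gaussian and independent of $e$. Let $\hat G$ be $G'$ with the additional row $e^\top$. Then
$$G=D\hat G,\qquad D:=\Big[I_N,\ \frac{\xi}{\|e\|}-\frac{G'e}{\|e\|^2}\Big],$$
and $\|D\|\le2$ w.h.p. The vector $b:=(\|e\|\xi,0)$ satisfies $Db=Ge$, and its direction is independent of $\hat G$.

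If a $k$-sparse $x$ has $\|\hat Gx-b\|=O(\eta\|b\|)$, then (2) gives $\|\Pi(x-e)\|=O(\eta\sqrt N)$. By rotation invariance, it remains to approximate the first coordinate vector of $\mathbb R^{N+1}$ within $O(\eta)$, using $k$ out of $n$ independent standard Gaussian vectors.

*Step 2: A planted measure.* We generate $k$ vectors $(\tau_i,Y_i)\in\mathbb R\times\mathbb R^N$ as follows. The $\tau_i$ are independent standard normals conditioned on $[1,2]$, an event of probability above $1/8$. Independently, draw $\lambda$ uniformly from $[1,2]^k$, and draw a standard Gaussian matrix $Y=[Y_1,\dots,Y_k]$ conditioned on
$$\|Y\lambda\|\le\eta\sqrt N\|\lambda\|.\tag{4}$$
On $\lambda^\perp$ the matrix $Y$ is unconditioned. Hence, w.h.p., $\|Y\|\le3\sqrt N$ and the second smallest singular value of $Y$ is at least $(1-\sqrt\kappa)\sqrt N/2$. Let $\mu$ be the law of the $k$ vectors restricted to this event, without renormalising.

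*Step 3: Marginal densities.* Choose $\varepsilon>0$ with $a(1-\kappa)<(1-\varepsilon)^2\kappa$, and put $\vartheta:=\delta^{-(1-\varepsilon)}$. We claim that the marginal of $\mu$ on any set $J$ of $j$ vectors has density at most $\vartheta^j$ relative to Gaussian measure.

Suppose first that $j\le(1-\varepsilon)k$. The Gaussian measure of a ball is largest when the ball is centred. Dilating a centred ball by $t\ge1$ multiplies its measure by at most $t^N$. Given $\lambda$, the density is therefore at most
$$8^j\big(\|\lambda\|/\|\lambda_{J^c}\|\big)^N\le8^j\exp\big(2Nj/(\varepsilon k)\big)\le\vartheta^j.$$

For larger $j$ it suffices to bound the full density. Its $Y$-factor is the volume of the $\lambda\in[1,2]^k$ satisfying (4), divided by $\mathbb P(\chi_N^2\le\eta^2N)\ge\eta^N/2$. By the singular value condition, these $\lambda$ lie within $O(\eta\sqrt k)$ of a line, so their volume is at most $\eta^{k-1}e^{O(N)}$. The full density is thus at most
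$$\eta^{-(N-k+1)}e^{O(N)}\le\vartheta^{(1-\varepsilon)k},$$
which proves the claim.

*Step 4: Finding the vectors.* Partition $\mathbb R^{N+1}$ into $u$ cells of equal Gaussian measure, using products of quantile intervals. For large $u$, all cells meeting the ball of radius $4\sqrt N$ have diameter at most $\eta$. The tuples with two vectors in one cell then have negligible mass, and we discard them. By Step 3, the set of cells occupied by a tuple satisfies the hypothesis of Lemma 3.1 with $\nu=k\vartheta/u$.

Take $R:=\lceil2\log_2(1/\eta)\rceil=O(\Lambda)$ disjoint groups of the available vectors, with independent Poisson sizes of mean $17k\vartheta$. W.h.p. there are enough vectors, because $k\vartheta R=O(\delta^\varepsilon\Lambda n)$. Each group hits the cells independently with probability $1-e^{-17k\vartheta/u}\ge16\nu$.

By Lemma 3.1, w.h.p. some planted tuple has all but $\eta^2k$ of its cells hit. Sum $\lambda_i(\tau_i,Y_i)$ over the indices whose cells are hit. The first coordinate of the sum is at least $k/2$. By (4) and $\|Y\|\le3\sqrt N$, the remaining coordinates have norm at most $8\eta\sqrt{Nk}$. Replacing each planted vector by an available vector in its cell changes the sum by at most $2k\eta$. Rescaling gives the required approximation. ∎

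## 4. Leverage-Corrected Trimming for Least Trimmed Squares

### 4.1. Deletion by Leverage-Corrected Residuals

Algorithm 1 is classical backward deletion. Its score is the preconditioned gradient of Thormann et al. (2026) with exponent one, evaluated at zero-one weights.

> **Algorithm 1.** Set $F\gets\emptyset$ and repeat $k$ times:
>
> 1. Compute $w\gets\Pi_Fy$.
> 2. Add to $F$ an index $i\notin F$ maximising $w_i^2/(\Pi_F)_{ii}$.
>
> Output the least squares fit without the observations in $F$.

> **Theorem 4.1.** Fix $a<a_{\rm alg}$. For small $\delta$, w.h.p. the design is such that Algorithm 1 returns $q(\hat\beta)\le\delta^{2a}\|\Pi y\|^2$ for every $y\in\mathbb R^n$.

**Proof.** Deleting $i$ lowers $\|w\|^2$ by exactly $w_i^2/(\Pi_F)_{ii}$. Let $|F|=j$ and $w\ne0$. The large entries supplied by Proposition 2.1(d) lie outside $F$. By (e), one of them has $(\Pi_F)_{ii}\le(1+\varepsilon)(N-j)/n$. Hence
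$$q(\hat\beta)\le\|\Pi y\|^2\exp\Big(-2\Lambda\frac{1-\varepsilon}{1+\varepsilon}\sum_{j<k}\frac1{N-j}\Big).$$
The sum tends to $a_{\rm alg}$, and $\varepsilon$ can be chosen arbitrarily small. ∎

### 4.2. A Stable Variant

To obtain stability, we delete in a bounded number of random batches and cap the shift granted to each deleted observation. For parameters $\varepsilon,\zeta>0$, put
$$m:=\frac{\varepsilon N}{\Lambda},\qquad T:=\Big\lfloor\frac{(\kappa-\varepsilon)\Lambda}{\varepsilon}\Big\rfloor,\qquad L:=\frac{\delta^{-C_0-1}\|\Pi y\|}{\sqrt{\zeta N}}.$$
Let $x(S)$ minimise $\|\Pi(y-x)\|$ over the vectors supported on $S$ with $\|x\|_\infty\le L$. This is a convex quadratic program.

> **Algorithm 2.** Set $S\gets\emptyset$ and repeat $T$ times:
>
> 1. Compute $w\gets\Pi(y-x(S))$.
> 2. Draw $\theta$ uniformly from $[\sqrt{2(1-2\varepsilon)\Lambda},\sqrt{2(1-\varepsilon)\Lambda}]$ and $U_1,\dots,U_n$ uniformly from $[0,1]$, all independently.
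> 3. Set $C\gets\{i\notin S:\sqrt n|w_i|\ge\theta\|w\|\}$.
> 4. Add $Q:=\{i\in C:U_i\le m/|C|\}$ to $S$.
>
> Output the least squares coefficients of $y-x(S)$ on $X$.

> **Theorem 4.2.** Fix $a<a_{\rm alg}$. For small $\delta$ there are $\varepsilon,\zeta>0$ such that
>
> (i) Algorithm 2 returns $q(\hat\beta)\le\delta^{2a}N$ w.h.p.;
>
> (ii) Algorithm 2 is stable, and $\|r-r'\|^2/n\to0$ in probability for every sequence $\rho_n\to1$.

**Proof.** We choose $\varepsilon$ small in terms of $a$ and $\kappa$, then $\delta$, and finally $\zeta$. Assume the properties in Proposition 2.1. By (d), $|C|\ge N$ as long as $|S|\le k$. Thus, w.h.p., each round adds $m+o(n)$ indices, and $|S|\le(\kappa-\varepsilon/2)N$ throughout.

(i) By (2), (a) and (c),
$$\|\Pi x\|\ge2\delta^{C_0+1}\|x\|\quad\text{for all $k$-sparse }x.\tag{5}$$
Since $\|\Pi x(S)\|\le2\|\Pi y\|$, at most $\zeta N$ coordinates of $x(S)$ reach the cap. At all other coordinates of $S$, optimality gives $w_i=0$.

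Consider one round, conditionally on $S$ and $\theta$. Let $u$ have entries $\operatorname{sign}(w_i)$ on $Q$ and zeros elsewhere. Let $F\subset S$ satisfy $|S\setminus F|\le2\zeta N$. Applying (e) to the variance of $u$ and (b) to its mean gives
$$\mathbb E\|\Pi_Fu\|^2\le(1+\varepsilon)\frac{m(N-|F|)}n+\frac{10\Lambda m^2}n\le(1+O(\varepsilon))\frac{m(N-|S|)}n.$$

A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [cf. Boucheron et al. (2013, Theorem 6.10)]. Apply this to $\|\Pi_Fu\|$ with $t=\varepsilon\sqrt{mN/n}$. There are at most $\exp(O(\zeta\log(1/\zeta))N)$ sets $F$. For small $\zeta$ it follows that, w.h.p. and for all these $F$,
$$\|\Pi_Fu\|+\sqrt{\zeta N}\le(1+O(\varepsilon))\sqrt{m(N-|S|)/n}.\tag{6}$$

Let $w^+$ be the next value of $w$. Choose $F$ to consist of the indices in $S$ that are capped neither before nor after the round. Then $w-w^+$ lies in the range of $\Pi_F$. Obtain $u^\circ$ from $u$ by zeroing the coordinates that are capped after the round. Then $\langle w^+,u^\circ\rangle=0$, so
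$$\|w-w^+\|\,\|\Pi_Fu^\circ\|\ge\langle w,u^\circ\rangle\ge(|Q|-\zeta N)\,\theta\|w\|/\sqrt n.$$
The factor $\|\Pi_Fu^\circ\|$ is bounded by (6). The feasible sets are convex and nested, so
$$\|w\|^2-\|w^+\|^2\ge\|w-w^+\|^2\ge(1-O(\varepsilon))\frac{2\Lambda m}{N-|S|}\|w\|^2.$$
Over all rounds, the ratios $m/(N-|S|)$ sum to at least $a_{\rm alg}-O(\varepsilon)$. The final residual vector is $x(S)+w$ with $w=\Pi(y-x(S))$, so $q(\hat\beta)\le\|w\|^2$. This proves (i).

(ii) Run the algorithm on $y$ and $y'$ with the same random numbers, and note that $\|y-y'\|=o_P(\sqrt n)$. We show by induction over the rounds that $|S\triangle S'|=o_P(n)$.

Under this hypothesis, the two feasible boxes have Hausdorff distance $o_P(\sqrt n)$, and so do their images under $\Pi$. If two closed convex sets contain zero and have Hausdorff distance $d$, then the projections of a point $v$ onto them differ by at most $\sqrt{2d\|v\|}$. This follows by adding the two variational inequalities. Since projections are also non-expansive, $\|w-w'\|=o_P(\sqrt n)$.

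By Theorem 3.1(i), $\|w\|^2$ and $\|w'\|^2$ are at least $cn$ w.h.p. The normalised vectors therefore differ by $o_P(1)$. Averaging over $\theta$ gives $|C\triangle C'|=o_P(n)$. Since $|C|,|C'|\ge N$, averaging over the $U_i$ gives $|Q\triangle Q'|=o_P(n)$. This completes the induction.

For the final sets, the same projection bound gives $\|w-w'\|=o_P(\sqrt n)$ and $\|\Pi(x-x')\|=o_P(\sqrt n)$. As $x-x'$ is $k$-sparse w.h.p., (5) yields $\|x-x'\|=o_P(\sqrt n)$. ∎

## 5. The Barrier for Stable Estimators

We now show that the exponent of Section 4 cannot be improved without losing stability.

> **Theorem 5.1 (Instability Beyond the Threshold).** Fix $a>a_{\rm alg}$. For small $\delta$ there is $c>0$ such that, for all large $n$, every estimator and every $\rho\in[0,1)$,
> $$\mathbb P\Big(q(\hat\beta)\le\delta^{2a}N\ \text{ and }\ \|r-r'\|^2\le\delta^{2a}N\Big)\le c^{-1}e^{-c(1-\rho)n}.$$

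**Proof.** Let $x$ consist of the $k$ largest entries of $r/\sqrt n$ in absolute value, with ties broken by index and zeros elsewhere. Define $x'$ from $r'$ in the same way. For small $\delta$, the event in the theorem implies the symmetric conditions
$$\|r-\sqrt n\,x\|\le2\delta^a\sqrt N,\qquad\|r'-\sqrt n\,x'\|\le2\delta^a\sqrt N,\qquad\|x-x'\|\le\delta^a.\tag{7}$$

*Step 1: A scale with too few residuals.* Choose $\varepsilon>0$ with $a_{\rm alg}<(1-3\varepsilon)a$. Then choose a large integer $D$ and a small $\gamma>0$ such that $\Delta:=a/D-3\gamma$ satisfies
$$0<\frac{a_{\rm alg}}{D-a_{\rm alg}}<(1-2\varepsilon)\Delta.\tag{8}$$
For a $k$-sparse vector $z$, let
$$K_z(s):=\#\{i:|z_i|\ge\delta^s/\sqrt N\}.$$
Call $z$ *thin at $s$* if
$$K_z(s+\Delta)-K_z(s-\gamma)\le(1-\varepsilon)\Delta\,\big(N-K_z(s+\Delta)\big).\tag{9}$$
We claim that, under (7), $x$ and $x'$ are both thin at one of the $D$ values $s=\ell a/D+2\gamma$, where $0\le\ell<D$.

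Write $k_\ell:=K_x(\ell a/D)$. This sequence is non-decreasing and bounded by $k$, so
$$\sum_{\ell<D}\frac{k_{\ell+1}-k_\ell}{N-k_\ell}\le\log\frac N{N-k}=a_{\rm alg}+o(1).$$
By (8), some $\ell$ therefore satisfies
$$k_{\ell+1}-k_\ell\le(1-2\varepsilon)\Delta(N-k_{\ell+1}).$$
At most $4\delta^{2\gamma}N$ coordinates of $x$ and $x'$ differ by $\delta^{a-\gamma}/(2\sqrt N)$ or more. For the corresponding $s$ and for $z\in\{x,x'\}$, this gives
$$K_z(s+\Delta)\le k_{\ell+1}+4\delta^{2\gamma}N,\qquad K_z(s-\gamma)\ge k_\ell-4\delta^{2\gamma}N.$$
Since $N-k_{\ell+1}\ge N-k$, inequality (9) follows for small $\delta$.

From now on fix one of the $D$ values of $s$, and note that $2\gamma\le s\le a-\gamma-\Delta$. Let $\mathcal S$ be the event that (7) holds and both vectors are thin at $s$. It suffices to bound $\mathbb P(\mathcal S)$.

*Step 2: From one step to a path.* Put $C_1:=C_0+a+2$, and fix an integer $B$ with
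$$B\varepsilon\Delta(1-\kappa)/2\ge C_1+1.\tag{10}$$
This integer does not depend on $\delta$. Let $m:=\lceil2/(1-\rho)\rceil$, and let $M$ be a power of two in $[Bm,2Bm]$. If $M\ge N$, then $(1-\rho)n$ is bounded and the theorem is trivial. Assume therefore that $M<N$.

Let $e_0,\dots,e_M$ be the stationary Gaussian Markov chain with one-step correlation $\rho$. Run the estimator on each $X\beta^*+e_t$ with the same $X$ and $\omega$, obtaining vectors $x_t$. Let $P_j$ be the probability that $\mathcal S$ holds for each of the first $j$ consecutive pairs.

Given $X$, $\omega$ and the midpoint, the two halves of a path, read outwards, are independent and identically distributed. Since $\mathcal S$ is symmetric, Jensen's inequality gives $P_{2j}\ge P_j^2$. Hence
$$\mathbb P(\mathcal S)^M\le P_M.$$
As $M\le6B/(1-\rho)$, it remains to prove $P_M\le e^{-cn}$.

Put $A:=G/\sqrt N$, $b_t:=Ae_t/\sqrt n$ and $E:=\operatorname{span}(e_0,\dots,e_M)$. Except with probability $e^{-cn}$, the properties in Proposition 2.1 hold together with the following two.

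- **(P1)** All $\|b_t\|\le2$, and the matrix $[b_0,b_m,\dots,b_{Bm}]$ has smallest singular value at least $1/2$.
- **(P2)** $\operatorname{dist}(z,E)\ge\|z\|/2$ for every $(B+1)k$-sparse $z$.

For (P1), note that $\rho^m<1/5$, so the matrix $(\rho^{m|i-j|})_{i,j}$ has eigenvalues at least $1/2$. Then apply the singular value bound (11) of Appendix A, first to the errors and then to $A$ on their span. For (P2), the space $E$ lies in a uniformly random $N$-dimensional subspace, which has the law of the range of $\Pi$. By (2), (a) and (b), the projection of $z$ onto that subspace has norm $O(\sqrt{\delta\Lambda})\|z\|$.

*Step 3: Extracting a ladder.* Suppose that these properties hold and that $\mathcal S$ holds along the whole path. Since $AX=0$, condition (7) and property (a) give $\|Ax_t-b_t\|\le4\delta^a$. By (c), $\|x_t\|\le3\delta^{-C_0}$.

Define the two scales $d_1:=\delta^s$ and $d_2:=\delta^{s+\Delta}$. Round the entries of $x_t$ towards zero to obtain a vector $\bar x_t$ in the lattice $(d_2/\sqrt N)\mathbb Z^n$. It has exactly $K_{x_t}(s+\Delta)$ non-zero entries, and $\|\bar x_t-x_t\|\le d_2$. By (7) and (b), for small $\delta$,
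$$\|A\bar x_t-b_t\|\le\Lambda d_2,\qquad\|\bar x_{t+1}-\bar x_t\|\le3d_2\le d_1.$$

Set $t_0:=0$ and $u_0:=\bar x_0$. Given $V_{j-1}:=\operatorname{span}(u_0,\dots,u_{j-1})$, let $t_j$ be the first time with $\operatorname{dist}(\bar x_t,V_{j-1})>d_1$, and set $u_j:=\bar x_{t_j}$.

This construction reaches $j=B$. Otherwise every $\bar x_t$ would lie within $d_1$ of a space $V$ spanned by at most $B$ vectors, each $k$-sparse. By (b), every $b_t$ would then lie within $2\Lambda\delta^{2\gamma}$ of $AV$, which has dimension at most $B$. For small $\delta$ this contradicts (P1).

The resulting sequence $(t_j,u_j)_{0\le j\le B}$ has the following properties, where $K_j$ is the support size of $u_j$.

- **(L1)** Each $u_j$ is a $k$-sparse lattice vector of norm at most $3\delta^{-C_0}$.
- **(L2)** For $j\ge1$, we have $d_1<\operatorname{dist}(u_j,V_{j-1})\le2d_1$.
- **(L3)** For $j\ge1$, at most $(1-\varepsilon)\Delta(N-K_j)+16\delta^{2\gamma}N$ indices in the support of $u_j$ lie outside all earlier supports.
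- **(L4)** For $j\ge1$, we have $\|Au_j-b_{t_j}\|\le\Lambda d_2$.

Only (L3) needs justification. By (L2), the part of $u_j$ outside the earlier supports has norm at most $2d_1$. Rounding at most halves an entry that survives it. Hence at most $16\delta^{2\gamma}N$ new indices have $|(x_{t_j})_i|\ge\delta^{s-\gamma}/\sqrt N$. The number of remaining new indices is bounded by (9).

*Step 4: Ladders are unlikely.* Condition on an error path satisfying (P2). The matrix $G$ is still standard Gaussian. We take a union bound over all sequences satisfying (L1)–(L3), which are conditions that do not involve $G$.

Fix such a sequence. By (L2) and (P2),
$$\operatorname{dist}(u_j,V_{j-1}+E)\ge d_1/2.$$
The restriction of $A$ to $V_{j-1}+E$ determines all $b_t$ and all earlier $Au_i$. Given this restriction, $Au_j$ is Gaussian with covariance at least $d_1^2I_N/(4N)$. Bounding its density shows that (L4) holds at step $j$ with conditional probability at most
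$$(4\Lambda d_2/d_1)^N=(4\Lambda\delta^\Delta)^N.$$

Next we count sequences. By comparing volumes, a ball of radius $d\ge d_2$ contains at most $(d/d_2)^Ke^{O(N)}$ lattice vectors with a given support of size $K\le N$. Together with (3), this leaves at most $\delta^{-C_1N}$ choices of $u_0$.

Given the earlier vectors and $K_j=K$, the choices for $u_j$ are bounded as follows.

- There are at most $2^{Bk}$ ways to choose the old part of its support. By (L3) and (3), the number of supports is thus at most
$$\delta^{-(1-\varepsilon)\Delta(N-K)-16\delta^{2\gamma}N}e^{O(N)}.$$
- By (L1) and (L2), $u_j$ lies within $3d_1$ of a $d_1$-net of the ball of radius $3\delta^{-C_0}$ in $V_{j-1}$. The size of this net is bounded independently of $n$. Each support therefore carries at most $\delta^{-\Delta K}e^{O(N)}$ admissible vectors.

Multiply these counts by the conditional probability, and sum over $K\le k$ and $t_j\le N$. For small $\delta$, each step $j\ge1$ contributes a factor of at most
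$$\delta^{\varepsilon\Delta(N-k)-16\delta^{2\gamma}N}\Lambda^Ne^{O(N)}\le\delta^{\varepsilon\Delta(1-\kappa)N/2}.$$
By (10), a sequence satisfying (L1)–(L4) exists with probability at most $\delta^N$. Hence $P_M\le e^{-cn}$, as required. ∎

## 6. Applications to Robust Regression

> **Corollary 6.1.** Fix $a>a_{\rm alg}$ and let $\delta$ be small.
>
> (i) Every stable estimator has $q(\hat\beta)>\delta^{2a}N$ w.h.p.
>
> (ii) If $y\mapsto r$ is $L$-Lipschitz for every $(X,\omega)$, where $L\ge1$, then
> $$\mathbb P\big(q(\hat\beta)\le\delta^{2a}N\big)\le c^{-1}e^{-cn/L^2}.$$
>
> (iii) The conclusion of (i) holds if $\mathbb E\|r\|^2/n$ is bounded and $r$ is a polynomial in $y$ of degree $o(n)$, with coefficients depending arbitrarily on $(X,\omega)$.

**Proof.** Statement (i) is immediate from Theorem 5.1.

For (ii), take $1-\rho=\delta^{2a}N/(4L^2n)$. We have $\|y-y'\|^2\le4(1-\rho)n$ except with probability $e^{-n/10}$, and then $\|r-r'\|^2\le\delta^{2a}N$.

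For (iii), let $d$ be the degree. The Hermite expansion gives
$$\mathbb E\|r-r'\|^2\le2d(1-\rho)\,\mathbb E\|r\|^2.$$
Any choice with $1/n\ll1-\rho\ll1/(d+1)$ shows stability. ∎

As an example, consider the iteration $r\gets r-(I-\Pi)\psi_t(r)$ with 1-Lipschitz score functions $\psi_t$, which may be redescending. Start it from least squares or from coefficients chosen independently of $y$. After $T$ steps it is $2^T$-Lipschitz. For fixed $T$, even the best of $e^{o(n)}$ starts therefore fails to pass the threshold.

Combining Theorems 3.1, 4.1 and 4.2 with Corollary 6.1 gives the best approximation ratio of stable estimators.

> **Corollary 6.2.** Let $h=\lceil(n+p+1)/2\rceil$ and $g:=2-2\log2\approx0.614$. Fix $\varepsilon>0$. For small $\delta$, w.h.p.
>
> (i) Algorithms 1 and 2 achieve $q(\hat\beta)/q^*\le\delta^{-g-\varepsilon}$;
>
> (ii) any given stable estimator has $q(\hat\beta)/q^*\ge\delta^{-g+\varepsilon}$.

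In particular, for any fixed approximation factor and small $\delta$, no estimator that achieves this factor w.h.p. is stable. This includes exact LTS.

## 7. Conclusions

We determined the exponent of the optimal LTS value on high-dimensional Gaussian data, and the best exponent available to stable estimators. The two differ for every $\kappa\in(0,1)$. Leverage-corrected deletion reaches the second exponent from a single start. Any further polynomial gain in $1/\delta$ requires a fit that reacts to vanishingly small changes in the responses.

The results have three limits. They concern ratios $p/n$ close to one, and give no numerical prediction for the ratios up to $1/2$ tested by Thormann et al. (2026). The barrier is unconditional for stable estimators, but is only evidence of hardness for general polynomial-time algorithms. Finally, we have not determined the exponents of Fast-LTS or sBDCA run to convergence. These exponents, and the smallest ratio $p/n$ at which a gap appears, are natural subjects for future research.

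## Appendix A. Properties of the Design

We use two standard bounds for a standard Gaussian $m\times j$ matrix with $m\ge j$. First,
$$\sqrt m-\sqrt j-t\le s_{\min}\le s_{\max}\le\sqrt m+\sqrt j+t\tag{11}$$
except with probability $2e^{-t^2/2}$ [cf. Davidson and Szarek (2001)]. Second, for $m-j\ge4$ and $t\ge1$,
$$\mathbb P\Big(s_{\min}\le\frac{m-j+1}{3t\sqrt m}\Big)\le t^{-(m-j+1)}\tag{12}$$
[cf. Halko et al. (2011, Proposition 10.4)].

**Proof of Proposition 2.1.**

(a) This follows from (11). We may also assume it with $\varepsilon/10$ in place of $\varepsilon$.

(b) Apply (11) with $t=2\sqrt{K\Lambda}$ to each set of $K$ columns. There are at most $e^{K(\Lambda+2)}$ such sets, and each fails with probability at most $2e^{-2K\Lambda}$. Sum over $N\le K\le n$.

(c) By (12), each set of $k$ columns fails with probability at most $\delta^{C_0(N-k)}e^{O(N)}$. By (3), the total is at most $\delta^{N-k}e^{O(N)}$.

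(d) Put $t:=\sqrt{2(1-\varepsilon/2)\Lambda}$. For a fixed unit vector $v$, the number of entries of $G^\top v$ exceeding $t$ in absolute value is binomial, with mean at least $n\delta^{1-\varepsilon/4}$ for small $\delta$. It is below half of this bound with probability at most $\exp(-n\delta^{1-\varepsilon/4}/8)$. For small $\delta$, this permits a union bound over a $\delta$-net of the sphere with $(3/\delta)^N$ points.

Moving $v$ by at most $\delta$ changes at most $4\delta^2n$ entries by more than one. Hence, for every unit vector $v$, at least $2N$ entries of $G^\top v$ have absolute value at least $t-1$. The range of $\Pi$ is the range of $G^\top$, and $\|G^\top v\|\le(1+\varepsilon/10)\sqrt n$. The claim follows.

(e) Let $g_i$ denote the columns of $G$. By (2),
$$(\Pi_F)_{ii}\le\operatorname{dist}\big(g_i,\operatorname{span}\{g_j:j\in F\}\big)^2/s_{\min}^2.$$
The sum of the numerators over $C$ is chi-squared with $|C|(N-|F|)\ge N(N-k)$ degrees of freedom. It exceeds its mean by a factor $1+\varepsilon/2$ with probability at most $e^{-cn^2}$. There are at most $4^n$ pairs $(F,C)$, so (a) completes the proof. ∎

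## Appendix B. Proof of the Covering Lemma

**Proof of Lemma 3.1.** Consider one round in which all sets in the support have size at most $\ell$, and let $W$ be the random set of that round. For $S$ in the support, let $T(S)$ be a smallest set of the form $S'\setminus W$, where $S'$ is in the support and $S'\subset S\cup W$. Then $T(S)\subset S$.

For every set $Z$ containing a member of the support, fix one such member $\chi(Z)$. If $Z=W\cup T(S)$, then $\chi(Z)\setminus W\subset T(S)$, and minimality forces equality. Thus $T(S)\subset\chi(Z)$. For $T\subset Z$ we have $\mathbb P(W=Z\setminus T)\le\pi^{-|T|}\,\mathbb P(W=Z)$. Therefore
$$\mathbb E\,\mu\{S:|T(S)|>\ell/2\}\le\sum_Z\mathbb P(W=Z)\sum_{\substack{T\subset\chi(Z)\\|T|>\ell/2}}(\nu/\pi)^{|T|}\le2^\ell16^{-\ell/2}=2^{-\ell}.$$

Discard these sets $S$, and replace each remaining $S$ by $T(S)$. The new measure satisfies the same bound on $\mu\{S\supset J\}$, and its sets have size at most $\ell/2$. Each of them is a set of the previous support with $W$ removed.

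After $R$ rounds, the expected discarded mass is at most $R\,2^{-k/2^R}$. By Markov's inequality, some mass remains except with probability $2R\,2^{-k/2^R}$. Any remaining set is the uncovered part of a set in the original support. ∎
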